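\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\prf}{\noindent{\bf Proof. }}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
\large
{\bf A SIMPLE PROOF OF PELLET'S THEOREM FOR MATRIX POLYNOMIALS}\\
\vskip 0.4cm
\normalsize Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The generalized Pellet theorem counts the eigenvalues of a matrix polynomial in a disk, and
excludes them from an adjacent annulus, when one invertible coefficient dominates the others.
We prove it for every subordinate norm by a dimension count for a linear recurrence.
The proof is self-contained and does not use Rouch\'{e}'s theorem, the argument principle,
continuity of zeros, companion matrices, or Descartes' rule of signs.
\vskip 0.15cm
{\bf AMS(MOS) subject classification:} 15A18, 30C15, 39A06
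\end{abstract}

\section{Introduction}

The norms of the coefficients of a matrix polynomial can reveal a good deal about the location
of its eigenvalues at little cost. Let
\[
P(z)=A_nz^n+A_{n-1}z^{n-1}+\dots+A_0\;, \qquad A_j\in\C^{m\times m}\;.
\]
Its finite eigenvalues are the zeros of $\det P$, and zeros are always counted with
multiplicity. Both $A_n$ and $A_0$ may be singular. For $m=1$, the basic result that separates
small zeros from large ones is the following.

\begin{theorem}
{\bf (Pellet, \cite{Pellet}.)}
Let $p(z)=\sum_{j=0}^n a_jz^j$ have complex coefficients, with $a_k\neq0$ for some
$1\le k\le n-1$. If the equation $|a_k|x^k=\sum_{j\ne k}|a_j|x^j$ has positive solutions
$x_1<x_2$, then $k$ zeros of $p$ satisfy $|z|\le x_1$ and the others satisfy $|z|\ge x_2$.
\end{theorem}

Bini, Noferini, and Sharify \cite{BNS} extended this theorem to matrix polynomials for the
spectral norm, and Melman \cite[Theorem 3.3]{Melman} did so for every subordinate norm.
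Our goal is a simpler proof of Melman's theorem, which is Theorem~\ref{genPellet} below.

The difficulty lies in counting the eigenvalues. In \cite{BNS} and \cite{Melman}, and in the
recent extension to analytic functions \cite{IMY}, the count is supplied by a matrix version of
Rouch\'{e}'s theorem, which \cite{Melman} derives from the operator theorem of Gohberg and
Sigal \cite{GS}. The shortest earlier route known to us uses instead the lemma of Bindel and
Hood \cite[Lemma 2.1]{BH}: one deforms $A_kz^k$ into $P$, expresses the number of eigenvalues as
a contour integral by the argument principle, and observes that this integer varies continuously.
Melman has also given a proof without Rouch\'{e}'s theorem \cite{MelmanAlt}. We were unable to
consult that paper, but recall it as applying a block Gershgorin theorem to a companion matrix.
The counting part of Gershgorin's theorem is itself usually proved by continuity of eigenvalues
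or by the argument principle (see \cite{LZ}).

We count dimensions instead. The idea is easiest to see for a scalar polynomial with
$|a_k|=\sum_{j\ne k}|a_j|>0$. Each zero $\zeta$ with $|\zeta|<1$ gives a solution $u_i=\zeta^i$
of the recurrence
\[
a_nu_{i+n}+\dots+a_1u_{i+1}+a_0u_i=0 \qquad (i\ge0)
\]
that tends to zero. Given $k+1$ distinct such zeros, some nonzero combination of these solutions
would begin with $k$ vanishing terms. But the recurrence bounds the modulus of every later term
by an average of the moduli of nearby terms, and this forces the sequence to vanish. Hence there
are at most $k$ such zeros.

For matrices the same argument gives the bound $km$, and a short induction takes care of
multiple zeros. Reversing the order of the coefficients turns the upper bound into a lower bound.
These two bounds give both assertions of the theorem at once. Since they hold at the roots
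$x_1$ and $x_2$ themselves, the usual appeal to Descartes' rule also disappears. All that we
assume is elementary linear algebra, the factorization of a complex polynomial into linear
factors, the triangle inequality, and the geometric series.

The ingredients are classical. Lemma~\ref{solutions} is the easy half of the known
correspondence between eigenvalues and solutions of difference equations (\cite{GK},
\cite{GLR}), and splitting off one zero at a time is a standard device in the factorization of
matrix functions. Inspecting a term of largest norm is the usual argument for diagonally dominant
matrices \cite{Taussky}. Closest in spirit is work in queueing theory: Gail, Hantler, and Taylor
\cite{GHT} relate zeros of a determinant to bounded solutions of the equations of a Markov chain,
and Cohen and Down \cite{CD} replace Rouch\'{e}'s theorem by a uniqueness property. Our
contribution is the combination of these ideas into a proof of the generalized Pellet theorem,
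which we have not seen elsewhere.

Section~2 contains the notation and the only lemma. The generalized Pellet theorem is proved in
Section~3, together with the corresponding Cauchy bounds.

\section{Preliminaries}

We fix a norm on $\C^m$ and use its subordinate norm for matrices. Let $X$ be the vector space
of sequences $u=(u_0,u_1,\dots)$ in $\C^m$ that tend to zero in each component, and let $S$ be
the shift, $(Su)_i=u_{i+1}$. A matrix polynomial $P$ defines a linear map $P(S):X\to X$ by
\[
(P(S)u)_i=A_nu_{i+n}+\dots+A_1u_{i+1}+A_0u_i \qquad (i\ge0)\;.
\]
Because $S$ commutes with constant matrices, a factorization $P=QD$ into matrix polynomials
gives $P(S)=Q(S)D(S)$.

\begin{lemma}
\label{solutions}
If $\det P$ is divisible by $(z-\lambda_1)\cdots(z-\lambda_N)$, where every $|\lambda_j|<1$,
then $\dim\ker P(S)\ge N$.
\end{lemma}
\prf
We use induction on $N$, the case $N=0$ being trivial. Put $\lambda=\lambda_N$ and choose an
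invertible matrix $V$ whose first column is a null vector of $P(\lambda)$. The first column of
$P(z)V$ is divisible by $z-\lambda$, so that
\[
P=QD\;, \qquad D(z)=\operatorname{diag}(z-\lambda,1,\dots,1)\,V^{-1}\;,
\]
where $Q$ is a matrix polynomial whose determinant is divisible by the other $N-1$ factors.

On scalar sequences tending to zero, $S-\lambda$ annihilates $(1,\lambda,\lambda^2,\dots)$.
It is also onto: given $y_i\to0$, set $u_0=0$ and $u_{i+1}=\lambda u_i+y_i$. If
$|y_i|\le\varepsilon$ for $i\ge h$, then
$|u_i|\le|\lambda|^{i-h}|u_h|+\varepsilon/(1-|\lambda|)$ for $i\ge h$, and so $u_i\to0$.

Thus $D(S)$ maps $X$ onto $X$ and has a nonzero kernel. Since $\ker P(S)$ is the preimage of
$\ker Q(S)$ under $D(S)$, its dimension is at least $(N-1)+1$.
\qed

\section{Generalized Pellet and Cauchy theorems}

Throughout this section $P(z)=\sum_{j=0}^nA_jz^j$ with $A_j\in\C^{m\times m}$. When $A_k$ is
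invertible, we write
\[
f_k(x)=\sum_{j\ne k}\|A_j\|\,x^j-\|A_k^{-1}\|^{-1}x^k\;.
\]
We first determine what a single positive root of $f_k$ says about the eigenvalues.

\begin{theorem}
\label{oneroot}
Let $A_k$ be invertible for some $0\le k\le n$, and let $x$ be a positive root of $f_k$.
Then $\det P$ has at most $km$ zeros in $|z|<x$ and at least $km$ zeros in $|z|\le x$.
\end{theorem}
\prf
After replacing $P(z)$ by $P(xz)$, we may assume that $x=1$. The weights
$w_j=\|A_k^{-1}\|\,\|A_j\|$, $j\ne k$, then sum to one. Fix $\ell\ne k$ with $w_\ell>0$.

Suppose that a nonzero $u\in\ker P(S)$ has $u_i=0$ for all $i<k$. Since $u_i\to0$, the norms
$\|u_i\|$ attain a maximum $M>0$, and do so at only finitely many indices. If $t$ is one of
them, then $t\ge k$, and the equation $(P(S)u)_{t-k}=0$ gives
\[
M=\|u_t\|=\Big\|\sum_{j\ne k}A_k^{-1}A_ju_{t+j-k}\Big\|
\le\sum_{j\ne k}w_j\|u_{t+j-k}\|\le M\;.
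\]
The maximum is therefore also attained at $t+(\ell-k)$, hence at $t+2(\ell-k)$, and so on,
which is impossible. This shows that an element of $\ker P(S)$ is determined by its first $k$
terms, so that $\dim\ker P(S)\le km$. By Lemma~\ref{solutions}, $\det P$ is not identically zero
(it is not divisible by $z^{km+1}$) and has at most $km$ zeros in $|z|<1$.

Now write $\det P(z)=c\prod_{j=1}^d(z-\lambda_j)$, where $d\le nm$, and let exactly $s$ of the
$\lambda_j$ lie in $|z|\le1$. The matrix polynomial $z^nP(1/z)$ has determinant
$c\,z^{nm-d}\prod_{j=1}^d(1-\lambda_jz)$, with $(nm-d)+(d-s)=nm-s$ zeros in $|z|<1$.
Its coefficients are those of $P$ in reverse order, with $A_k$ in position $n-k$. The bound just
proved therefore gives $nm-s\le(n-k)m$, that is, $s\ge km$.
\qed

\begin{theorem}
\label{genPellet}
{\bf (Generalized Pellet theorem, \cite[Theorem 3.3]{Melman}.)}
Let $A_k$ be invertible for some $1\le k\le n-1$, and let $f_k$ have positive roots $x_1<x_2$.
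Then $\det P$ has exactly $km$ zeros in $|z|\le x_1$ and none in $x_1<|z|<x_2$.
\end{theorem}
\prf
By Theorem~\ref{oneroot}, the disk $|z|\le x_1$ contains at least $km$ zeros, while the larger
disk $|z|<x_2$ contains at most $km$.
\qed

The extreme values of $k$ give the Cauchy bounds of \cite[Lemma 3.1]{HT} and
\cite[Theorem 3.4]{Melman}.

\begin{theorem}
\label{genCauchy}
{\bf (Generalized Cauchy theorem.)}
If $A_n$ is invertible and $R$ is a positive root of $f_n$, then all eigenvalues of $P$ satisfy
$|z|\le R$. If $A_0$ is invertible and $r$ is a positive root of $f_0$, then all of them satisfy
$|z|\ge r$.
\end{theorem}
\prf
Take $k=n$ in Theorem~\ref{oneroot}, noting that $\det P$ then has degree $nm$, for the first
assertion. Take $k=0$ for the second.
\qed

\noindent{\bf Remarks.}
{\bf (1)} In \cite{Melman} it is also assumed that $A_0\ne0$ and that $\det P$ is not
identically zero. Neither assumption was used here, and a singular $A_n$ required no separate
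treatment. Applying Theorem~\ref{genPellet} to $A_k^{-1}P$ gives the sharper form with
coefficients $\|A_k^{-1}A_j\|$ considered in \cite{BNS} and \cite{Melman}.
\newline
{\bf (2)} The proof needs only that the matrix norm satisfy $\|Av\|\le\|A\|\,\|v\|$ for some
vector norm. It therefore covers every submultiplicative matrix norm, which is the setting of
\cite[Theorem 1.2]{IMY}: define $\|v\|$ as the norm of the matrix with columns $v,0,\dots,0$.
\newline
{\bf (3)} Theorem~\ref{oneroot} applies to a double root of $f_k$ as well. Both of its
inequalities can then be strict, as $z^2-2z+1$ shows for $k=1$ and $x=1$.
\newline
{\bf (4)} No deformation argument is concealed in Lemma~\ref{solutions}. The lemma and the case
$x=1$ of Theorem~\ref{oneroot} hold, with the same proofs, over any algebraically closed field
with an absolute value. This includes the field of algebraic numbers, which is neither complete
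nor connected.

\end{document}
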